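# Forbidden transitions and the speed of Markov chain Monte Carlo in conditionally Gaussian state space models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The sampler of Carter & Kohn (1996) draws the regime indicators of a conditionally Gaussian state space model one at a time, with the states integrated out. The prior alone decides whether it converges. We ask when the prior also guarantees convergence in polynomial time. The variances are taken as known, and the prior as an irreducible Markov chain with positive diagonal. Without data the sampler then always mixes in polynomial time. With data the answer depends on a group determined by the zeros of the transition matrix. When these zeros are placed symmetrically, the mixing time is polynomial in the sample size and a bound on the likelihood ratios, for all posteriors under which regimes persist, if and only if the group is virtually nilpotent. In a stable model, such priors give polynomial mixing on bounded data and on typical data from the model. If instead the group maps onto a free group of rank two, typical data force exponentially many sweeps, provided the regime means are distinct and the variances small. Five regimes suffice for this to happen.

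*Some key words*: Gibbs sampler; Inner amenability; Markov switching; Mixing time; Nilpotent group; Structural zero.

## 1. INTRODUCTION

Markov priors for regimes often forbid some transitions, for example when the regimes are ordered or when an episode passes through stages. Carter & Kohn (1996, Lemma 2·1) showed that, for a positive likelihood, their sampler is irreducible and aperiodic exactly when the same updates applied to the prior are. The data therefore cannot prevent convergence. This paper asks for which priors the data can make convergence impractically slow. For symmetric patterns of forbidden transitions, Corollary 3·1 gives a necessary and sufficient condition for a polynomial bound.

The closest earlier results have no data. Dyer, Goldberg & Jerrum (2006) proved polynomial mixing of single-site samplers for uniformly distributed walks on any fixed undirected graph, and Pedersen (2007) treated block updates. Wang et al. (2025) proved exponential lower bounds for local dynamics on words in hyperbolic groups, with only one end of the word free to change. They note that freeing both ends can restore polynomial time, and both ends are free here. Homotopy was applied to single-site reconfiguration by Wrochna (2020), and our group is a version of the square group of Gao et al. (2018) and Chandgotia et al. (2025). The results below concern the effect of a likelihood that varies along the sample, which these papers do not consider.

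Section 2 sets out the model and defines the group. Section 3 gives the characterisation, and § 4 specialises to stable models and gives examples. The upper bound is proved in § 5. The appendices contain the tools on mixing times and the remaining proofs.

## 2. MODEL, SAMPLING SCHEMES AND THE GROUP OF THE PRIOR

For $i=1,\ldots,n$, with $n\ge2$, let

$$y_i=\mu_i+h_i'x_i+\gamma_ie_i,\qquad x_i=F_ix_{i-1}+\Gamma_iu_i,\qquad x_0=0. \tag{2·1}$$

Here $y_i$ is scalar, and the errors $e_i\sim N(0,\sigma^2)$ and $u_i\sim N(0,\tau^2I)$ are independent, with known positive variances. The coefficients $\mu_i,h_i,\gamma_i,F_i,\Gamma_i$ are fixed functions of the regime $K_i\in\{0,\ldots,d-1\}$, where $d\ge2$. Write $Y:=(y_1,\ldots,y_n)'$, $K:=(K_1,\ldots,K_n)$ and $K^{i,j}:=(K_i,\ldots,K_j)$. Two assumptions hold throughout.

*Assumption* 1. The prior for $K$ is a Markov chain with positive initial probabilities and an irreducible transition matrix $(p_{ab})$ in which every $p_{aa}>0$.

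*Assumption* 2. In every regime $\gamma_i\ne0$, so that $p(Y\mid K)>0$ for every sequence $K$.

The pattern of the prior is the set of permitted transitions, those with $p_{ab}>0$. It is symmetric if $p_{ab}>0$ implies $p_{ba}>0$. It is a directed ring if $d\ge3$ and the only permitted changes of regime are $0\to1\to\cdots\to d-1\to0$. Let $p_*$ be the smallest positive initial or transition probability, and let $\pi(K):=p(K\mid Y)$.

With known variances, the indicators in Carter & Kohn's sampler follow the first scheme below. The second is its counterpart without data.

*Sampling Scheme* 2·1. Draw $K_1,\ldots,K_n$ in turn, each from its conditional distribution under $\pi$ given the others.

*Sampling Scheme K*. Do the same with the prior in place of $\pi$.

The mixing time is the least number of sweeps after which the total variation distance from the invariant distribution is at most $1/4$ for every start. For Sampling Scheme 2·1 it is denoted by $T$. The letter $C$ denotes constants that may change from line to line and, unless stated otherwise, depend only on the prior.

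LEMMA 2·1. *The mixing time of Sampling Scheme K is at most $n^C$.*

*Proof.* See Appendix 1. □

A walk is a sequence of regimes all of whose transitions are permitted, and its length is its number of transitions. A transition $a\to a$ is a pause. A path is a walk with $n$ entries, and $\mathscr K$ is the set of paths. A move changes one entry of a walk so as to give another walk. It is interior if that entry is neither the first nor the last.

Fix a spanning tree of permitted transitions directed away from regime 0. The group $G$ of the prior has one generator $s_{ab}$ for each permitted transition, with relations

$$s_{aa}=1,\qquad s_{ab}=1\ \text{ for }a\to b\text{ in the tree},\qquad s_{ab}s_{bc}=s_{a\tilde b}s_{\tilde bc}, \tag{2·2}$$

the last whenever $(a,b,c)$ and $(a,\tilde b,c)$ are both walks. The label $\lambda(\alpha)$ of a walk $\alpha$ is the product of the generators along it. Interior moves preserve labels. For a symmetric pattern, $G$ is the fundamental group of the transition graph with all cycles of lengths three and four filled in.

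A group is nilpotent if its lower central series reaches $\{1\}$, and virtually nilpotent if it has a nilpotent subgroup of finite index. Finite groups and abelian groups are virtually nilpotent.

## 3. A CRITERION FOR POLYNOMIAL MIXING

The strength of the data is measured as follows. For an integer $g\ge1$, let $\Lambda_g$ be the least $\Lambda\ge1$ such that, for all sequences of regimes $K$ and $\tilde K$:

(i) $p(Y\mid K)\le\Lambda\,p(Y\mid\tilde K)$ if $K$ and $\tilde K$ agree outside an interval of at most $g$ times;

(ii) $p(Y\mid K)\,p(Y\mid\tilde K)\le\Lambda\,p(Y\mid K^{1,j},\tilde K^{j+1,n})\,p(Y\mid\tilde K^{1,j},K^{j+1,n})$ for every $j$.

If $h_i=0$ in every regime, then (ii) is automatic, $\Lambda_1$ is the largest likelihood ratio given by one observation, and $\Lambda_g\le\Lambda_1^g$.

Let $\mathscr P_g$ be the set of paths that never change regime $g$ times in succession.

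THEOREM 3·1. *Suppose that the pattern is symmetric and $G$ is virtually nilpotent, or that the pattern is a directed ring. Then, for every model* (2·1) *with this prior and all $n$, $g$ and $Y$,*

$$T\le(2^gn\Lambda_g)^C/\pi(\mathscr P_g). \tag{3·1}$$

THEOREM 3·2. *Suppose that $G$ is not virtually nilpotent; the pattern need not be symmetric. Consider the model $y_i=K_i+e_i$ with $\sigma^2=1/(4\log n)$. For every $B>0$ and all sufficiently large $n$, there are data for which*

$$\Lambda_2\le n^{4d^2},\qquad\pi(\mathscr P_2)\ge\tfrac12,\qquad T>n^B.$$

Theorem 3·1 is proved in § 5 and Theorem 3·2 in Appendix 2. Together they give the characterisation.

COROLLARY 3·1. *For a prior with a symmetric pattern, the following are equivalent:*

(a) *$G$ is virtually nilpotent;*

(b) *there is a constant $C$ such that $T\le(n\Lambda_2)^C$ for every $n$, every model* (2·1) *with this prior, and all data with $\pi(\mathscr P_2)\ge\frac12$.*

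The group matters because a local change of path that alters the label has to be carried out through an end of the sample. Without data the whole path can slide along to let it out. Data hold the path in position, so the change has to travel through the path. In a virtually nilpotent group it can do so while disturbing only boundedly many places at once, provided pauses are frequent enough. In every other group some paths block it.

*Remark* 3·1. No algorithm decides from a symmetric pattern whether (b) holds. Given a finite presentation, triangulate its presentation complex. Subdivide until each closed edge path of length at most four lies in the open star of an original vertex. The resulting graph, with pauses added, is a symmetric pattern whose group is the given one. By the Adian–Rabin theorem (Rabin, 1958), no algorithm decides from a finite presentation whether a group is virtually nilpotent. Chandgotia et al. (2025) obtain undecidability results for homshifts by a similar realisation of groups.

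## 4. STABLE MODELS

### 4·1. *Polynomial and exponential bounds*

Call (2·1) stable if the Euclidean operator norm of $F_i$ is less than 1 in every regime. In this section the coefficients and variances are fixed as $n\to\infty$, and $C$ may depend on them. Data are said to come from the model if $K$ is drawn from the prior and $Y$ from (2·1).

LEMMA 4·1. *In a stable model, $\log\Lambda_g\le C(g+\max_I\sum_{i\in I}y_i^2)$, where $I$ ranges over intervals of at most $g$ times.*

*Proof.* See Appendix 3. □

THEOREM 4·1. *Suppose that the model is stable and the prior is as in Theorem* 3·1.

(a) *If $|y_i|\le B$ for all $i$, then $T\le n^C$, where $C$ also depends on $B$.*

(b) *If the data come from the model, then $T\le n^C$ with probability tending to* 1.

*Proof.* Take $g=\lceil C_1\log n\rceil$ with $C_1$ large. By (3·1) it suffices to show that $\log\Lambda_g=O(\log n)$ and $\pi(\mathscr P_g)\ge\frac12$.

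In (a), Lemma 4·1 gives the first bound and shows that $\Lambda_d$ is bounded. Any two regimes are joined by a walk of length $d$ containing a pause. Hence, given $K$ outside the interior of a stretch of $d$ transitions, the posterior probability of a pause in that stretch is at least a constant $\delta>0$. Thus $1-\pi(\mathscr P_g)\le n(1-\delta)^{\lfloor g/d\rfloor}\le\frac12$.

In (b), each sum in Lemma 4·1 is stochastically smaller than $C(g+\chi^2_g)$. Their maximum is therefore $O(\log n)$ with probability tending to 1. The expectation of $1-\pi(\mathscr P_g)$ is the corresponding prior probability, which is at most $n(1-p_*)^g\to0$. □

A finitely generated group $Q\ne\{1\}$ acts by conjugation on $\ell^2(Q\setminus\{1\})$. It is inner amenable (Effros, 1975) if there are unit vectors that every member of a finite generating set moves arbitrarily little. The choice of generating set is immaterial.

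THEOREM 4·2. *Suppose that $G$ has a nontrivial quotient that is not inner amenable, as it does if it maps onto the free group of rank two. Suppose that the model is stable and that $\mu_i$ takes a different value in each regime. If $\sigma^2+\tau^2$ is below a positive constant depending on the prior and the coefficients, and the data come from the model, then $T\ge2^n$ with probability tending to* 1.

*Proof.* See Appendix 4. □

The proof also shows that a good starting value does not remove the difficulty. Started at the true path, the sampler is unlikely to visit, within $2^n$ sweeps, a certain path that differs from it at boundedly many times and has posterior probability within a factor $n^C$ of it.

### 4·2. *Episodes and ordered regimes*

Suppose that regime 0 is normal behaviour, and that an episode consists of an onset and a recovery, so that the permitted changes are $0\to1\to2\to0$. This is a directed ring, and Theorem 4·1 applies.

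Now allow a second kind of episode, $0\to3\to4\to0$. The relations (2·2) leave $s_{20}$ and $s_{40}$ free. Under the conditions of Theorem 4·2 on the coefficients and variances, this five-regime model needs exponentially many sweeps on its own data, although Sampling Scheme K mixes in polynomial time.

For a symmetric pattern with no cycle of length three or four, $G$ is free, with rank equal to the number of independent cycles. Theorem 4·1 covers at most one cycle and Theorem 4·2 covers two or more. For example, take nine ordered regimes with changes only between neighbours. Then $G$ is trivial. Permitting $0\leftrightarrow4$ makes it infinite cyclic, and the bound remains polynomial. Permitting $4\leftrightarrow8$ as well makes it free of rank two.

*Remark* 4·1. Two cases are not settled here. Theorem 3·1 covers no asymmetric pattern other than the directed ring. Also, Theorem 3·2 uses a slowly decreasing variance, so behaviour at fixed variances is left open when $G$ is not virtually nilpotent but all its nontrivial quotients are inner amenable. The exponents $C$ have not been optimised.

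## 5. CONSTRUCTING ROUTES BETWEEN PATHS

### 5·1. *Walks with equal labels*

This section proves Theorem 3·1. The first lemma shows that the relations of $G$ can be carried out by moves when there are enough pauses.

LEMMA 5·1. *Let the pattern be symmetric or a directed ring, and let $\alpha$ and $\beta$ be walks with the same ends and the same label. There is an $r_0=r_0(\alpha,\beta)$ with the following property. Suppose that two walks of equal length coincide, up to pauses, with $\omega_1\alpha\omega_2$ and $\omega_1\beta\omega_2$ for some walks $\omega_1,\omega_2$, and that one of them has at least $r_0$ pauses. Then they are joined by interior moves.*

*Proof.* Write $\alpha\approx\beta$ if one walk can be turned into the other by interior moves and by inserting or deleting pauses. We first show that $\alpha\approx\beta$.

For a directed ring the label counts the transitions $d-1\to0$, so $\alpha$ and $\beta$ differ only in their pauses.

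For a symmetric pattern, $(a,b,a)\approx(a,a,a)\approx(a)$. The classes of closed walks at 0 therefore form a group, with reversal as inverse. Let $t_a$ be the walk in the tree from 0 to $a$. The assignment $s_{ab}\mapsto t_a(a,b)t_b^{-1}$ respects (2·2), so it defines a homomorphism. This sends the label of a walk $\alpha$ from $a$ to $b$ to the class of $t_a\alpha t_b^{-1}$. Equal labels therefore give $\alpha\approx\beta$.

Take a chain $\alpha=\alpha_0,\ldots,\alpha_q=\beta$ of elementary operations, and let $r_0$ be the greatest length in it. Delete the pauses from $\omega_1$ and $\omega_2$. Each $\omega_1\alpha_l\omega_2$ is then no longer than the two given walks, and can be padded with pauses to their length. The moves $(a,a,b)\leftrightarrow(a,b,b)$ join any two walks of equal length that coincide up to pauses. Hence all these walks are joined by interior moves. □

### 5·2. *Carrying loops to the start of the sample*

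Assume first that the pattern is symmetric. The construction adapts the collection of commutators used to bound filling lengths in nilpotent groups; see Gersten, Holt & Riley (2003).

Put $N_0:=G$, let $N_1$ be a normal nilpotent subgroup of finite index, and put $N_{t+1}:=[N_1,N_t]$ for $t\ge1$. These subgroups are finitely generated and normal in $G$, and $N_{m+1}=\{1\}$ for some $m$. Conjugation by $N_1$ acts trivially on $N_t/N_{t+1}$, so $G$ acts there through a finite group. We can therefore choose a finite set $A_t\subseteq N_t$ whose image generates $N_t/N_{t+1}$ and is closed under inversion and conjugation by $G$.

Every element of $N_t$ is a product of elements of $A_t\cup\cdots\cup A_m$. For each $\xi\in A_t$ and each permitted transition, we can thus fix an identity

$$s_{ab}\,\xi=\zeta_1\cdots\zeta_q\,\xi^*\,s_{ab},\qquad\xi^*\in A_t,\quad\zeta_1,\ldots,\zeta_q\in A_{t+1}\cup\cdots\cup A_m. \tag{5·1}$$

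For each pair $\alpha,\beta$ of walks of length $d+1$ with the same ends, also fix an identity

$$\lambda(\alpha)=\xi_1\cdots\xi_q\,\lambda(\beta),\qquad\xi_1,\ldots,\xi_q\in A_0\cup\cdots\cup A_m. \tag{5·2}$$

Let $q_0\ge1$ bound $q$ in all these identities.

For each regime $a$ and each $\xi\in A_t$, fix a closed walk at $a$ with label $\xi$, and call it a loop of level $t$. Such walks exist by symmetry. Each identity (5·1) or (5·2) now gives a pair of walks with the same ends and label. Let $r_0$ serve in Lemma 5·1 for these finitely many pairs, and put

$$r:=1+r_0+(m+1)q_0\times(\text{greatest length of a loop}).$$

This constant does not depend on $n$ or $g$.

Let $K\in\mathscr K$ and $\tilde K\in\mathscr P_g$. Extend both to all integer times by repeating their end values. A move on an extended path either induces a move on times $1,\ldots,n$ or leaves them unchanged.

Let $H^j$ equal $\tilde K$ up to time $j$ and $K$ from time $j+d$, with a connecting walk in between. On times $1,\ldots,n$ we have $H^{1-d}=K$ and $H^n=\tilde K$. It remains to join $H^j$ to $H^{j+1}$. These agree except between times $j$ and $j+d+1$, where they follow walks $\alpha$ and $\beta$ with the same ends.

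Working backwards from time $j$, divide the earlier transitions into cells of $rg$ transitions. Since $\tilde K\in\mathscr P_g$, each cell has at least $r$ pauses.

Consider an ordered list of at most $(m+1)q_0$ loops, each attached to a time $i\le j$ and based at $\tilde K_i$. Assign a loop at time $i$ to the cell containing the transition from time $i-1$ to time $i$. The list is realised by inserting its loops into $H^{j+1}$ and deleting enough of the original pauses from each cell to restore that cell's length. Every cell keeps at least $r_0$ pauses, and cells without loops are unchanged.

Begin with the loops $\xi_1,\ldots,\xi_q$ of (5·2), attached to time $j$. By Lemma 5·1, $H^j$ is joined to the realisation of this list by moves between times $j-rg$ and $j+d+1$. Then proceed as follows.

*Algorithm* 5·1. Repeat until the list is empty.

*Step* 1. Select the leftmost loop, and let $\xi$ be its label and $i$ its time.

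*Step* 2. If $i\le-rg$, discard it. Otherwise apply (5·1) with $(a,b)=(\tilde K_{i-1},\tilde K_i)$, replacing it by the loops $\zeta_1,\ldots,\zeta_q,\xi^*$ at time $i-1$.

The loop $\xi^*$ is not selected until the $\zeta$'s and all their descendants have gone. By downward induction on $t$, a loop of level $t$ is represented at any moment by at most $1+(m-t)q_0$ loops. The list therefore never has more than $(m+1)q_0$ members, as required.

Let $R_t$ be the greatest number of iterations needed to remove a loop of level at least $t$ with its descendants, and put $R_{m+1}:=0$. Then

$$R_t\le(n+rg+1)(1+q_0R_{t+1}).$$

Hence the algorithm stops, at $H^{j+1}$, within $(2^gn)^C$ iterations.

Discarding a loop affects only negative times. By Lemma 5·1, every other iteration can be performed by moves within two adjacent cells. A shortest such sequence has at most $d^{2rg}$ moves, and the initial passage from $H^j$ needs at most $d^{rg+d}$.

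We have obtained a route from $K$ to $\tilde K$ with two properties:

(R1) it has at most $(2^gn)^C$ moves;

(R2) each path on it agrees, outside at most $C$ intervals of $g$ times, with a sequence $(\tilde K^{1,j},K^{j+1,n})$, where $0\le j\le n$.

For a directed ring, take $m=0$ and $A_0=\{s_{d-1,0}\}$, and let each loop be one full turn. Then (5·1) holds with $q=0$ and $\xi^*=\xi$. Identity (5·2) holds either as written or with $\alpha$ and $\beta$ exchanged. In the second case, construct the route from $H^{j+1}$ to $H^j$ and reverse it. Properties (R1) and (R2) follow as before.

### 5·3. *Counting the routes through a path*

We use the complementary encoding of Jerrum & Sinclair (1989). Put $M:=2^gn\Lambda_g$. For any sequence $K$, let $W(K)$ be $p(Y\mid K)$ times the product of its initial and transition probabilities, with each zero replaced by $p_*$. On $\mathscr K$, $W$ is proportional to $\pi$.

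Changing an interval of $g$ times changes $W$ by a factor of at most $\Lambda_gp_*^{-g-1}$. Exchanging the tails of two sequences changes the product of their weights by a factor of at most $\Lambda_gp_*^{-2}$.

Let $Z$ lie on the route from $K$ to $\tilde K$, with $j$ as in (R2). Alter $(K^{1,j},\tilde K^{j+1,n})$ in at most $d$ places after time $j$, by a fixed rule, to obtain a path $\bar Z$. Then

$$\pi(K)\pi(\tilde K)\le M^C\pi(Z)\pi(\bar Z).$$

Given $Z$ and $\bar Z$, the pair $(K,\tilde K)$ is determined by $j$ and by the positions and original contents of the exceptional intervals. There are at most $(n+1)(nd^g)^C\le M^C$ possibilities. Summing over $\bar Z$ shows that the routes through $Z$ have total weight at most $M^C\pi(Z)$. Together with (R1) and Lemma A1·1, this proves Theorem 3·1. □

*Remark* 5·1. Suppose that each block of $d$ consecutive indicators, truncated at the ends of the sample, is instead drawn jointly in turn. Then $H^j$ and $H^{j+1}$ are one update apart. The same count, with block updates in the proof of Lemma A1·1, bounds the mixing time by $(n\Lambda_d)^C$ for every pattern satisfying Assumption 1. Overlapping blocks of this length therefore remove the obstruction.

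## APPENDIX 1

### *Routes and bottlenecks*

The two lemmas below are versions of standard arguments. The passage from single updates to sweeps follows Gaitonde & Mossel (2024).

LEMMA A1·1. *Let $\mathscr P\subseteq\mathscr K$ be nonempty and let $M\ge n\Lambda_1$. Suppose that each $K\in\mathscr K$ is joined to each $\tilde K\in\mathscr P$ by a route of at most $M$ moves. Suppose also that, for every path $Z$, the sum of $\pi(K)\pi(\tilde K)$ over routes visiting $Z$ is at most $M\pi(Z)$. Then $T\le M^C/\pi(\mathscr P)$.*

*Proof.* We may assume that no route visits a path twice. Changing one entry changes the weight $W$ of § 5·3 by a factor of at most $\kappa:=\Lambda_1p_*^{-2}$. Hence $\min\pi\ge(d\kappa)^{-n}$, and an update of $K_i$ makes each available move with probability at least $1/(d\kappa)$.

The update of $K_i$ is an orthogonal projection $P_i$ in $L^2(\pi)$. For $f$ of mean zero, the Cauchy–Schwarz inequality along the routes gives

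$$\pi(\mathscr P)\|f\|^2\le\sum_{K\in\mathscr K,\,\tilde K\in\mathscr P}\pi(K)\pi(\tilde K)\{f(K)-f(\tilde K)\}^2\le2d\kappa M^2\sum_{i=1}^n\|f-P_if\|^2.$$

Put $f_0:=f$ and $f_i:=P_if_{i-1}$. Since $f_i$ is in the range of $P_i$,

$$\|f-P_if\|^2\le\|f-f_i\|^2\le n\sum_{l=1}^n\|f_{l-1}-f_l\|^2=n(\|f\|^2-\|f_n\|^2).$$

Apply these inequalities with $1+f$ the current density relative to $\pi$. Each sweep multiplies the chi-squared distance from $\pi$ by at most $1-\pi(\mathscr P)/(2d\kappa M^2n^2)$. That distance is initially at most $(d\kappa)^n$, and the result follows. □

*Proof of Lemma* 2·1. We use canonical paths, as Dyer et al. (2006) do for undirected graphs. Join $K$, a connecting walk of length $d$, and $\tilde K$ into one walk, and slide a window of $n$ entries along it. Each shift is made by $n$ moves, from left to right, each copying the next entry. The intermediate sequences are paths because pauses are permitted.

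The route has $O(n^2)$ stages. Passing through $Z$ at a given stage prescribes a stretch of $K$ and a stretch of $\tilde K$, which contain all but at most $d+1$ of the transitions of $Z$. For independent prior draws this has probability at most $p_*^{-d-2}p(Z)$. Now apply Lemma A1·1 with a constant likelihood and $\mathscr P=\mathscr K$. □

LEMMA A1·2. *Suppose that $w,\tilde w\in\mathscr B\subseteq\mathscr K$ are not joined by moves within $\mathscr B$. Then*

$$T\ge\min\{\pi(w),\pi(\tilde w)\}/\{4n\,\pi(\mathscr K\setminus\mathscr B)\}.$$

*Proof.* Started at $w$, the sampler has distribution at most $\pi/\pi(w)$ after every update. It therefore leaves $\mathscr B$ within $t$ sweeps with probability at most $nt\,\pi(\mathscr K\setminus\mathscr B)/\pi(w)$, and similarly for $\tilde w$. For $t$ below the stated bound, the two starts give probability more than $3/4$ to two disjoint sets. One of these sets has posterior probability at most $1/2$. □

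## APPENDIX 2

### *Proof of Theorem* 3·2

A finitely generated group that is not virtually nilpotent has a nontrivial quotient $Q$ in which every conjugacy class other than $\{1\}$ is infinite. This theorem is due to Duguid and McLain, and Frisch & Vahidi Ferdowsi (2018, Theorem 1) give a proof. Frisch et al. (2019) use the same dichotomy to study bounded harmonic functions.

Take labels in $Q$. They are generated by the labels of finitely many closed walks at 0. Indeed, if $\omega_b$ is a walk from $b$ to 0, then $s_{ab}=\lambda\{t_a(a,b)\omega_b\}\lambda(t_b\omega_b)^{-1}$.

LEMMA A2·1. *For finite sets $A,B\subseteq Q\setminus\{1\}$, there is a closed walk $\omega$ at* 0 *with $\lambda(\omega)A\lambda(\omega)^{-1}\cap B=\emptyset$.*

*Proof.* Conjugating repeatedly by the label of a uniformly chosen generating walk defines a Markov chain on $Q\setminus\{1\}$. Suppose that it has a stationary probability function. The set on which this function is greatest is finite and, by stationarity, invariant under conjugation by each generator. This contradicts the choice of $Q$.

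So no state is positive recurrent, and all $t$-step transition probabilities tend to zero. For large $t$, a concatenation of $t$ random generating walks has the required property with positive probability. □

A lift of a walk $(K_i)$ is a sequence $(z_i)$ in $Q$ with $z_{i+1}=z_is_{K_iK_{i+1}}$. By (2·2), a move at time $i$ carries a lift to a unique lift that is unchanged at all other times, provided the walk has at least two entries.

Consider sequences of moves, end moves included, that lead from a walk $v$ back to $v$ through walks differing from $v$ in at most $k$ places. Call a closed walk $v$ at 0 a $k$-wall if every such sequence restores the lift.

LEMMA A2·2. *For each $k\ge0$ there is a $k$-wall that begins and ends with a pause and never changes regime twice in succession.*

*Proof.* The walk $(0,0)$ is a 0-wall. Let $v$ be a $(k-1)$-wall of the stated form, and let $v^+$ be $v$ with a pause added at each end. Let $A$ be the finite set of elements $\lambda(\alpha)\lambda(v)^{-1}$, where $\alpha$ is a closed walk at 0 of the same length as $v^+$.

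By Lemma A2·1 there is a closed walk $\omega$ such that $\theta:=\lambda(v)\lambda(\omega)$ satisfies

$$A\cap\theta A\theta^{-1}=\{1\}. \tag{A2·1}$$

Repeat each entry of $\omega$, which leaves its label unchanged. We show that

$$v^*:=v^+\omega v^+\omega v^+\omega v^+\omega v^+$$

is a $k$-wall. Number its five displayed copies of $v$ from left to right.

Take a sequence of moves from $v^*$ to $v^*$ with at most $k$ differences at every stage. Start from the lift $z^0$ whose first entry is 1. If the current lift is $z$, call $z_i(z_i^0)^{-1}$ the displacement at time $i$. It is constant along any stretch on which the current walk agrees with $v^*$.

Call a stage special, with centre $a$, if all the differences lie in copy $a$. Use centre 1 if there are none. At such a stage the displacement has one value $\phi_-$ before copy $a$ and one value $\phi_+$ after it. Comparing the two lifts at the times on either side of that copy gives

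$$\phi_-^{-1}\phi_+\in\theta^{a-1}A\theta^{1-a}. \tag{A2·2}$$

Consider consecutive special stages, with centres $a$ and $b$. Strictly between them, no copy has $k$ differences. Since $v$ is a $(k-1)$-wall, every copy other than $a$ and $b$ has the same displacement at both stages.

We claim that, at every special stage, the displacement on copy 3 is 1 if the centre is not 3, and $\phi_-=\phi_+=1$ if the centre is 3. This holds initially. It passes from centre $a$ to centre $b$ as follows.

(i) If neither centre is 3, copy 3 keeps its displacement.

(ii) If both are 3, copies 1 and 5 keep theirs.

(iii) If $a=3$ and $b<3$, copy 5 keeps displacement 1, and copy 3 shares it at the later stage. If $a=3$ and $b>3$, use copy 1 instead.

(iv) If $a<3$ and $b=3$, copy 5 shows that $\phi_+=1$ at both stages. When $a=1$, copy 2 shows that $\phi_-=1$ at the later stage. When $a=2$, copy 1 shows that $\phi_-$ is the same at both stages. Then (A2·2) puts $\phi_-^{-1}$ in $\theta A\theta^{-1}\cap\theta^2A\theta^{-2}$, which is $\{1\}$ by (A2·1). The case $a>3$, $b=3$ is symmetric.

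The final stage is special and has constant displacement, which by the claim equals 1. □

To prove the theorem, fix a closed walk $\alpha$ at 0 with $\lambda(\alpha)\ne1$, and let $l$ be its length. Take $k\ge l$ and a $k$-wall $v$ from Lemma A2·2. For large $n$, let $\tilde w$ be $v\alpha v$ padded with pauses to $n$ entries. Let $w\in\mathscr P_2$ be the same path with $\alpha$ replaced by pauses.

Let $\mathscr B$ be the set of paths differing from $w$ in at most $k$ places. A sequence of moves from $w$ to $\tilde w$ within $\mathscr B$ would restore the lift on both walls, forcing $\lambda(\alpha)=1$. So no such sequence exists.

Take $y_i=w_i$. Each difference from $w$ multiplies the likelihood by a factor between $n^{-2d^2}$ and $n^{-2}$, so $\Lambda_2\le n^{4d^2}$. The paths with exactly $j$ differences have total posterior probability at most $\{d/(np_*^2)\}^j\pi(w)$. Consequently

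$$\pi(w)\to1,\qquad\pi(\mathscr K\setminus\mathscr B)=O(n^{-k-1}),\qquad\pi(\tilde w)\ge p_*^ln^{-2d^2l}\pi(w).$$

By Lemma A1·2, $T$ is at least a positive multiple of $n^{k-2d^2l}$. Since $l$ does not depend on $k$, we may take $k>B+2d^2l$. □

## APPENDIX 3

### *Proof of Lemma* 4·1

For an interval $I$, let $L_I$ be the log density of the observations in $I$ when the state just before $I$ is set to zero. It depends on $K$ only through the regimes in $I$.

Uniformly in $I$ and $K$, the corresponding covariance matrix satisfies $\Sigma\ge cI$ and $|\Sigma_{ij}|\le C\varphi^{|i-j|}$, for some $c>0$ and $\varphi<1$. In particular,

$$|L_I|\le C\sum_{i\in I}(1+y_i^2). \tag{A3·1}$$

The absolute row sums of $\Sigma^{-1}$ are also bounded, by the argument of Combes & Thomas (1973). Fix $j$ and let $D$ be diagonal with entries $e^{\epsilon|i-j|}$. For a small constant $\epsilon>0$, $\|D\Sigma D^{-1}-\Sigma\|\le c/2$. Hence $\|D\Sigma^{-1}D^{-1}\|\le2/c$, which gives $|(\Sigma^{-1})_{ij}|\le(2/c)e^{-\epsilon|i-j|}$.

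Put $B:=1+\max_iy_i^2$. Split $I$ into adjacent intervals $I_1$ and $I_2$, and let $x$ be the state at the end of $I_1$. Its covariances with the observations in $I_1$ decay geometrically. Given those observations, $x$ is therefore Gaussian with bounded variance and a mean of norm at most $CB^{1/2}$.

Given $x$, the mean of the observations in $I_2$ is shifted by $Ax$, where the rows of $A$ decay geometrically. Let $\Sigma_2$ and $\varepsilon$ be the covariance matrix and residual vector of these observations when $x=0$. Then

$$\exp(L_I-L_{I_1}-L_{I_2})=E\{\exp(b'x-\tfrac12x'\Omega x)\mid y_i,\ i\in I_1\},$$

where $b:=A'\Sigma_2^{-1}\varepsilon$ has norm at most $CB^{1/2}$, and $\Omega:=A'\Sigma_2^{-1}A$ is nonnegative definite and bounded. Dropping the quadratic term gives an upper bound, and Jensen's inequality gives a lower bound. Thus

$$|L_I-L_{I_1}-L_{I_2}|\le CB. \tag{A3·2}$$

For condition (ii) in the definition of $\Lambda_g$, apply (A3·2) at time $j$ to all four likelihoods. For condition (i), apply it at both ends of the altered interval and use (A3·1) on that interval. □

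## APPENDIX 4

### *Proof of Theorem* 4·2

We first recall the classical reason why the free group on $\xi$ and $\zeta$ is not inner amenable. Let $S$ be the set of reduced words ending in $\zeta^{\pm1}$. The sets $S$ and $\zeta S\zeta^{-1}$ cover all elements other than 1, whereas $S$, $\xi S\xi^{-1}$ and $\xi^{-1}S\xi$ are disjoint. Almost invariant unit vectors would, in the limit, give $S$ squared mass at least $1/2$ and at most $1/3$.

Now let $Q$ be the quotient in the theorem, and take labels and lifts in $Q$ as in Appendix 2. Let $w$ be the true path. For a constant $\eta>0$, let $\mathscr B$ be the set of paths differing from $w$ in at most $\eta n$ places.

For lifted paths $(K,z)$ and $(\tilde K,\tilde z)$, put $D_i:=z_i^{-1}\tilde z_i$. Say that they meet at time $i$ if $K_i=\tilde K_i$ and $D_i=1$. Let $\mathscr E$ be the finite set of elements $s^{-1}\tilde s$ and $s\tilde s^{-1}$, where $s$ and $\tilde s$ are labels of single transitions. It contains 1.

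LEMMA A4·1. *There is an $\eta>0$, depending only on the prior, for which the following holds with probability tending to* 1. *Whenever two lifted paths in $\mathscr B$ have $D_i,D_j\in\mathscr E$ with $j-i\ge n/10$, they meet at a time strictly between $i$ and $j$.*

*Proof.* Choose $l$ so large that, for any regimes $a$ and $b$, a walk of length $l$ can go from $a$ to 0 by a fixed route, follow any one of the generating closed walks or none, and go to $b$ by a fixed route. Pauses make up the length.

Let $U_{ab}$ be the average of the operators on $\ell^2(Q\setminus\{1\})$ induced by $D\mapsto\lambda(\alpha)^{-1}D\lambda(\alpha)$. Here $\alpha$ is a prior walk of length $l$ conditioned to go from $a$ to $b$.

Suppose that $\|U_{ab}\|=1$. By uniform convexity, there are unit vectors on which all the averaged unitary operators agree arbitrarily closely. Compare the walks just described. After conjugation by the label of the route from $a$ to 0, these vectors are almost invariant under every generator, contrary to the hypothesis. Hence $\rho:=\max_{a,b}\|U_{ab}\|<1$.

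We use a union bound. Fix $i$, $j$, the values $D_i,D_j\in\mathscr E$, a set $J$ of at most $2\eta n$ times outside which both paths equal $w$, and the entries of both paths on $J$.

Divide the transitions between times $i+1$ and $j$ into blocks of length $l$, with a remainder. Call a block clean if none of its times is in $J$. There are at least $n/(10l)-4\eta n-2$ clean blocks. Condition on $w$ outside their interiors, which makes them independent conditioned walks.

Outside the clean blocks, $D$ evolves by fixed permutations of $Q$. If the paths do not meet strictly between $i$ and $j$, then $D\ne1$ at the start of each clean block. Across the block, $D$ is conjugated by the block's label.

Follow the probability function of $D$, deleting its mass at 1 before each clean block. Its $\ell^2$ norm starts at 1, is unchanged by the permutations, and is multiplied by at most $\rho$ at each clean block. The probability of reaching the prescribed $D_j$ without a meeting is therefore at most

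$$\rho^{\,n/(10l)-4\eta n-2}.$$

The number of choices is at most $n^2|\mathscr E|^2\sum_{q\le2\eta n}\binom nqd^{2q}$. Its exponential growth rate tends to zero with $\eta$, which proves the lemma. □

Between any two regimes there are walks of length $l$ with different labels, because $Q\ne\{1\}$. For large $n$, form $\tilde w\in\mathscr B$ by replacing one stretch of $w$ of length $l$, lying within $[2n/5,3n/5]$, by a walk with the same ends and a different label.

LEMMA A4·2. *For large $n$, on the event in Lemma* A4·1*, $w$ and $\tilde w$ are not joined by moves within $\mathscr B$.*

*Proof.* Suppose that they are, and lift the sequence of moves. The ends of a lifted path are $(K_1,z_1)$ and $(K_n,z_n)$, and its cost is the number of times at which $K_i\ne w_i$. Call it optimal if it has least cost among lifted paths with its ends. An optimal path for the current ends lies in $\mathscr B$, since the current path does.

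We claim that, at each stage, some optimal path for the current ends has the same regimes as $w$ on $[n/5,4n/5]$. Initially $w$ itself serves, and interior moves do not change the ends.

Consider a move at time $n$. Let $P$ be the path supplied by the claim before the move, and let $\tilde P$ be any optimal path after it. They meet at time 1, and $D_n\in\mathscr E$. By Lemma A4·1 their last meeting time $i$ exceeds $9n/10$.

Since $P$ is optimal, its cost up to time $i$ is no greater than that of $\tilde P$. Following $P$ to time $i$ and $\tilde P$ afterwards therefore gives an optimal path for the new ends, and this path agrees with $w$ on $[n/5,4n/5]$. A move at time 1 is treated in the same way, using the first meeting time. This proves the claim.

At the final stage, the lift of $\tilde w$ and the path supplied by the claim meet at times 1 and $n$. By Lemma A4·1 their successive meetings are less than $n/10$ apart. They thus meet at some $i\in[n/5,2n/5]$ and some $j\in[3n/5,4n/5]$. This gives $\lambda(\tilde w^{i,j})=\lambda(w^{i,j})$, contradicting the construction of $\tilde w$. □

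It remains to estimate the posterior probabilities in Lemma A1·2. Let $\Delta>0$ be the least distance between two regime means, and let $\hat K_i$ be the regime whose mean is nearest to $y_i$.

If $\hat K$ differs from $w$ in more than $\eta n/2$ places, then $\sum_i(y_i-\mu_i)^2\ge\eta n\Delta^2/8$, where $\mu_i$ is the true mean. By stability, this sum is stochastically smaller than $C_0(\sigma^2+\tau^2)\chi_n^2$, where $C_0$ depends only on the coefficients. For sufficiently small $\sigma^2+\tau^2$, the event has probability at most $(3d)^{-n}$.

A posterior draw has the same joint distribution with $Y$ as $w$ has. The triangle inequality therefore gives

$$E\{\pi(\mathscr K\setminus\mathscr B)\}\le2(3d)^{-n}.$$

Since there are at most $d^n$ paths, $\mathrm{pr}\{\pi(w)\le d^{-n}/n\}\le1/n$. By Lemma 4·1, $\Lambda_l\le n^C$ with probability tending to 1. Thus, with probability tending to 1,

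$$\pi(\mathscr K\setminus\mathscr B)\le n(3d)^{-n},\qquad\min\{\pi(w),\pi(\tilde w)\}\ge d^{-n}n^{-C}.$$

Lemmas A4·2 and A1·2 now give $T\ge3^nn^{-C}$, which exceeds $2^n$ for large $n$. □
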